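# Exponential instability of multivariate Vandermonde with Arnoldi on Lipschitz domains other than boxes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multivariate Vandermonde with Arnoldi is used to compute polynomial least-squares fits of high degree on irregular domains, with or without derivative data. We study how its recurrence, in the standard form (total degree $n$, graded monomial order, earliest parent), amplifies absolute errors committed in its steps. Let $K$ be the closure of a bounded connected Lipschitz domain in $\mathbb R^d$, $d\ge2$. If $K$ is not an axis-parallel box, then for every norming set of $M$ nodes the worst-case amplification is at least $c\gamma^n/\sqrt M$, where $c>0$ and $\gamma>1$ depend only on $K$. On a box with a tensor grid it is $\mathcal O(n^4)$. The proof rests on a rigidity theorem for the logarithmic capacities of the line sections of $K$. For relative errors we obtain the explicit lower rates $2^{n/2}$ on the ball and $2^n$ on the standard simplex, whatever the nodes. On convex bodies, the same orthonormal basis satisfies a second recurrence, whose amplification is $\mathcal O(\log n)$ for function values and $\mathcal O(n^2)$ for Hermite data.

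## 1 Introduction

This paper concerns the numerical stability of multivariate polynomial least squares. Let $K\subset\mathbb R^d$ be compact, let $\mathcal P_n$ be the space of real polynomials of total degree at most $n$, and put $N=\dim\mathcal P_n$. For a set $A\subset K$ of $M$ nodes, define
$$
\langle p,q\rangle=\frac1M\sum_{a\in A}\Big(p(a)q(a)+\theta\,\nabla p(a)\cdot\nabla q(a)\Big),\qquad \|p\|=\langle p,p\rangle^{1/2}. \tag{1}
$$
Here $\theta=0$ for function values and $\theta=1$ for Hermite data, and we assume that (1) is an inner product on $\mathcal P_n$. The task is to find and evaluate the $p\in\mathcal P_n$ that minimizes $\|f-p\|$. Manifold-valued data lead to the same task once they are mapped to a tangent space [1, 2].

The monomial basis is too ill conditioned for this purpose. The Vandermonde with Arnoldi (V+A) method of Brubeck, Nakatsukasa and Trefethen [3] builds an orthonormal basis instead, by alternating multiplication by the variable with orthogonalization. The stored coefficients then give a recurrence for evaluating the basis. Multivariate versions are due to Austin et al. [4] and Hokanson [5]. Zhu and Nakatsukasa [6] developed the method for irregular domains, and Zhang et al. [7] incorporated derivative data. Li, Niu and Zhou [1] applied it to manifold-valued Hermite data and proved $C^0$ and $C^1$ error bounds on convex domains. Evaluation schemes based on the block three-term relation appear in [8, 9].

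The convergence theorems in [1, 6] concern the exact least-squares polynomial, which does not depend on the basis. The case for stability rests on experiments and on the orthonormality of the computed matrix, which two passes of Gram–Schmidt secure [6, §2.1]. Orthonormality, however, does not show that the computed columns are values of polynomials, or that the recurrence can be evaluated accurately.

We show that both properties fail in the worst case. We treat the process as it is specified in [1], following [7]. Its amplification factor $\Gamma$ measures the effect of absolute errors in the steps of the recurrence on the value of a polynomial bounded by one. Our main result classifies bounded connected Lipschitz domains in dimension $d\ge2$:

* If the domain is not an axis-parallel box, then $\Gamma\ge c\gamma^n/\sqrt M$ with $\gamma>1$, for every norming set of nodes and both types of data (Theorem 4).
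* On a box with a tensor grid, $\Gamma=\mathcal O(n^4)$ (Theorem 6).

All the experiments in [1] use tensor grids on squares, so they belong to the second case. On every other convex domain covered by the theory in [1], no norming set of polynomial size makes the recurrence stable. We know of no earlier lower bound of this kind.

Section 2 recalls the process and expresses its sensitivity through a polynomial division problem. Section 3 proves the classification, shows that the fitting stage is affected too, and gives explicit rates for relative errors under a geometric condition. Section 4 shows that on convex bodies the growth comes from the recurrence and can be avoided with the same basis. Section 5 draws the consequence for manifold-valued data, and Section 6 works out examples.

## 2 Multivariate Arnoldi process and its sensitivity

Throughout, $d\ge2$, $n\ge1$, and $\|p\|_E=\max_E|p|$. A *box* is a product of $d$ nondegenerate compact intervals. For a convex body $K$, we write $B_K$ for a constant in the Markov inequality $\|\nabla p\|_K\le B_Kn^2\|p\|_K$, $p\in\mathcal P_n$.

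### 2.1 The recurrence

List the monomials of $\mathcal P_n$ as $1=\varphi_1\prec\dots\prec\varphi_N$. We only use that $\prec$ refines the total degree and is preserved under multiplication. This holds for the grevlex order, in whichever direction the monomials of one degree are listed. Number the variables so that $x_1\prec\dots\prec x_d$.

For $j\ge2$, the *parent* $s_j$ is the least index such that $\varphi_j=x_{u_j}\varphi_{s_j}$ for some $u_j$. Thus $u_j$ is the largest index of a variable occurring in $\varphi_j$. The recurrence is
$$
\xi_1=1,\qquad R_{jj}\,\xi_j(x)=x_{u_j}\xi_{s_j}(x)-\sum_{l<j}R_{lj}\,\xi_l(x),\quad 2\le j\le N. \tag{2}
$$
We call $R$ *admissible* if it is real and upper triangular, with nonzero diagonal and $R_{11}=1$. By induction, $\xi_j$ then has leading monomial $\varphi_j$.

The Arnoldi process chooses $R$ so that the $\xi_j$ are orthonormal for (1). It does so by orthogonalizing the sample vector of the candidate $x_{u_j}\xi_{s_j}$ against the preceding sample vectors. The factor $1/M$ in (1) affects only $R_{11}$ and a common scaling of the basis.

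Write $\xi=(\xi_1,\dots,\xi_N)^\top$ and
$$
\kappa=\max_{x\in K}\|\xi(x)\|_2 .
$$
For the orthonormal basis, $\kappa=\max\{\|p\|_K:p\in\mathcal P_n,\ \|p\|=1\}$. This is the norm of the map from the data to the fit, so it measures the conditioning of the least-squares problem itself. We call $A$ *norming* if $\|p\|_K\le2\|p\|_A$ for all $p\in\mathcal P_n$. In that case
$$
\kappa\le2\sqrt M. \tag{3}
$$
The fill-distance condition in [1, Lemma 1] implies that $A$ is norming.

We shall use two properties of the order.

* **(O1)** Substituting constants for variables that do not occur in the leading monomial of a polynomial leaves its leading term unchanged. Indeed, every other monomial becomes a multiple of one of its divisors.
* **(O2)** A monomial of degree $m$ that precedes $x_k^m$ contains one of $x_1,\dots,x_{k-1}$.

### 2.2 Propagation of local errors

Let $S(x)$ be the upper triangular matrix obtained from $R$ by subtracting $x_{u_j}$ from the entry $(s_j,j)$ for each $j\ge2$. Then (2) reads $\xi(x)^\top S(x)=e_1^\top$. For $p=\xi^\top\mathbf c\in\mathcal P_n$, put
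$$
g(x)=S(x)^{-1}\mathbf c .
$$
This vector depends linearly on $p$.

**Lemma 1.** *Let $R$ be admissible and let $p\in\mathcal P_n$.*

*(a) If an error $\delta_j$ is added to the right-hand side of step $j$ of (2), for $2\le j\le N$, then the computed value of $p$ at $x$ is exactly $p(x)+\sum_{j\ge2}\delta_jg_j(x)$.*

*(b) Each $g_j$ is a polynomial of degree at most $n-\deg\varphi_j$.*

*(c) For all $x$ and $y$,*
$$
p(y)-p(x)=\sum_{k=1}^d(y_k-x_k)\,q_k(x,y),\qquad q_k(x,y)=\sum_{j:\,u_j=k}g_j(x)\,\xi_{s_j}(y). \tag{4}
$$

*Proof.* The perturbed vector satisfies $\tilde\xi^\top S(x)=e_1^\top+\sum_{j\ge2}\delta_je_j^\top$. Multiplying by $g(x)$ gives (a). The case of zero errors shows that $g_1=p$.

Row $j$ of $S(x)g(x)=\mathbf c$ is
$$
R_{jj}g_j=\mathbf c_j-\sum_{i>j}R_{ji}g_i+\sum_{i:\,s_i=j}x_{u_i}g_i .
$$
We have $\deg\varphi_i\ge\deg\varphi_j$ in the first sum and $\deg\varphi_i=\deg\varphi_j+1$ in the second. Downward induction gives (b).

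Finally, the row vector $\xi(y)^\top S(x)$ has first entry $1$, and its $j$th entry is $(y_{u_j}-x_{u_j})\xi_{s_j}(y)$ for $j\ge2$. Multiplying it by $g(x)$ gives (c). ∎

Identities of the form (4) are known in complex analysis as Hefer decompositions. A polynomial has many of them, and the recurrence selects one.

**Definition 1 (Amplification factor).**
$$
\Gamma=\max\Big\{\Big(\sum_{j\ge2}g_j(x)^2\Big)^{1/2}:\ x\in K,\ p\in\mathcal P_n,\ \|p\|_K\le1\Big\}.
$$

For the extremal $p$ and $x$, independent errors of mean zero and standard deviation $\delta$ produce a root-mean-square error $\delta\Gamma$. A single error of size $\delta$ in a suitable step produces an error of at least $\delta\Gamma/\sqrt N$. Changing the stored coefficient $R_{1j}$ by $\delta$ is such an error.

The indices $j$ with $u_j=k$ have distinct parents. The Cauchy–Schwarz inequality therefore gives
$$
|q_k(x,y)|\le\kappa\,\Gamma\,\|p\|_K,\qquad x,y\in K. \tag{5}
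$$

## 3 The stability analysis of multivariate Arnoldi

We first prove a geometric statement about the line sections of a domain. We then use a section of small capacity to construct a polynomial for which some $q_k$ is exponentially large.

**Definition 2 (Tame domain).** A nonempty compact set $K\subset\mathbb R^d$ is a *tame domain* if its interior is connected and dense in $K$, and almost every line parallel to a coordinate axis meets $\partial K$ in a finite set.

The last condition holds whenever $\partial K$ has finite $(d-1)$-dimensional Hausdorff measure [10, 2.10.25]. Convex bodies and closures of bounded connected Lipschitz domains are therefore tame.

We need the following classical facts about a nonempty compact set $E\subset\mathbb R$, its logarithmic capacity $\operatorname{cap}E$, and its equilibrium measure $\omega_E$. For the first three see [11, Chapter 5], and for the last see [12].

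* **(P1)** $\operatorname{cap}E$ is the infimum of $\|h\|_E^{1/\deg h}$ over all nonconstant real monic polynomials $h$.
* **(P2)** (Bernstein's lemma.) If $\operatorname{cap}E>0$, $\deg h=m\ge1$ and $z\in\mathbb C\setminus E$, then
$$\frac1m\log\frac{|h(z)|}{\|h\|_E}\le\int\log|z-x|\,d\omega_E(x)-\log\operatorname{cap}E .$$
* **(P3)** An interval of length $\ell$ has capacity $\ell/4$, and its equilibrium measure is symmetric about its midpoint. Adding finitely many points to a set changes neither its capacity nor its equilibrium measure.
* **(P4)** If $E=\bigcup_{i=1}^r[\alpha_{2i-1},\alpha_{2i}]$ with $\alpha_1<\dots<\alpha_{2r}$, there are points $\beta_i\in(\alpha_{2i},\alpha_{2i+1})$ such that
$$\Big(\int\frac{d\omega_E(x)}{z-x}\Big)^2=\frac{\prod_{i=1}^{r-1}(z-\beta_i)^2}{\prod_{i=1}^{2r}(z-\alpha_i)} .$$

### 3.1 Rigidity of line sections

Write the points of $\mathbb R^d$ as $(z,t)$ with $z\in\mathbb R$ and $t\in\mathbb R^{d-1}$. Let $K_t=\{z:(z,t)\in K\}$, and let $K'$ be the set of $t$ for which $K_t\ne\emptyset$.

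Among the polynomials of the form $z^m+(\text{terms of total degree}<m)$, let $w_m$ have the least norm on $K$. These norms are submultiplicative in $m$, so
$$
\tau(K):=\lim_{m\to\infty}\|w_m\|_K^{1/m}=\inf_{m\ge1}\|w_m\|_K^{1/m} \tag{6}
$$
exists. It is a Chebyshev constant of the kind studied by Bloom and Calvi [13]. Since $w_m(\cdot,t)$ is monic, (P1) gives
$$
\operatorname{cap}K_t\le\tau(K),\qquad t\in K'. \tag{7}
$$
In particular, $\tau(K)>0$ for a tame domain. We now determine when equality holds in (7) for every $t$.

**Lemma 2.** *Let $K$ be a tame domain with $\operatorname{cap}K_t=\tau(K)$ for all $t\in K'$. Then each moment $\mu_j(t)=\int x^j\,d\omega_{K_t}(x)$ is the restriction of a polynomial to $K'$, and $\mu_1$ is constant.*

*Proof.* After a dilation we may assume that $K\subset[-1,1]^d$. We use the following elementary estimate twice: if a compact set contains a real cube, then the sum of the moduli of the coefficients of a polynomial of degree at most $m$ is at most $C^m$ times its norm on that set.

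For $(\zeta,\eta)\in\mathbb C\times\mathbb C^{d-1}$, define
$$
v_m(\zeta,\eta)=\frac1m\log\big|\zeta^m w_m(1/\zeta,\eta/\zeta)\big| .
$$
The expression inside the modulus is a polynomial, and it equals $1$ when $\zeta=0$. Hence $v_m$ is plurisubharmonic and $v_m(0,\eta)=0$. By the coefficient estimate, the $v_m$ are locally uniformly bounded above.

Put $\varepsilon_m=\frac1m\log\|w_m\|_K-\log\tau(K)$, so that $\varepsilon_m\to0$. By (P2) and the hypothesis,
$$
v_m(\zeta,\zeta t)\le h_t(\zeta)+\varepsilon_m,\qquad t\in K',\ |\zeta|<1, \tag{8}
$$
where
$$
h_t(\zeta)=\int\log|1-\zeta x|\,d\omega_{K_t}(x)=-\operatorname{Re}\sum_{j\ge1}\frac{\mu_j(t)}j\,\zeta^j .
$$

*Step 1: circular means.* For $Z\in\mathbb C^d$, let $\bar v_m(Z)=\frac1{2\pi}\int_0^{2\pi}v_m(e^{i\phi}Z)\,d\phi$. This function is plurisubharmonic, and $\bar v_m\ge v_m(0)=0$. By (8), $\bar v_m\le\varepsilon_m$ on the compact set
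$$
X=\{(\zeta,\zeta t):|\zeta|\le\tfrac12,\ t\in K'\}.
$$

We claim that the polynomial hull of $X$ contains an open ball $\mathbb B$ about the origin. Let $P=\sum_jP_j$ be a polynomial, split into homogeneous parts. Cauchy's inequality in $\zeta$ gives $|P_j(1,t)|\le2^j\|P\|_X$ on $K'$. Since $K'$ contains a cube, $|P_j(Z)|\le(2C|Z|)^j\|P\|_X$. Thus $|P(Z)|\le2\|P\|_X$ for $|Z|<1/(4C)$. Applying this to the powers of $P$ removes the factor $2$ and proves the claim.

In $\mathbb C^d$ the polynomial hull equals the hull with respect to plurisubharmonic functions [14, Theorem 4.3.4]. Therefore $0\le\bar v_m\le\varepsilon_m$ on $\mathbb B$. The functions $v_m$ and $\bar v_m$ have the same mean over $\mathbb B$, so this mean tends to zero.

*Step 2: a pluriharmonic limit.* We apply the compactness theorem for subharmonic functions [15, Theorems 3.2.12 and 3.2.13]. Since $v_m(0)=0$, a subsequence converges in $L^1_{\rm loc}$ to a plurisubharmonic function $v$. Along this subsequence, $v\ge\limsup v_m$ at every point. In particular, $v(0,\eta)\ge0$.

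The mean of $v$ over $\mathbb B$ is zero, so equality holds in the sub-mean inequality at the origin. Hence $v(0)=0$ and $v$ is harmonic in $\mathbb B$. Its complex Hessian is positive semidefinite with trace zero, so $v$ is pluriharmonic there. We may thus write
$$
v=-\operatorname{Re}\sum_{j\ge1}\frac{V_j}{j}\quad\text{in }\mathbb B,
$$
where $V_j$ is a homogeneous polynomial of degree $j$.

*Step 3: the moments.* Fix $t\in K'$. By (8), the function $h_t(\zeta)+\varepsilon_m-v_m(\zeta,\zeta t)$ is nonnegative on the disc $|\zeta|\le\frac12$. Its mean over the disc is at most $\varepsilon_m$. Along a further subsequence it therefore tends to zero almost everywhere, and so $v(\zeta,\zeta t)\ge h_t(\zeta)$ almost everywhere.

Near $\zeta=0$ both sides are harmonic, and both vanish at $0$. By the minimum principle they agree near $0$. Comparing coefficients gives $\mu_j(t)=V_j(1,t)$.

Likewise, $v(0,\eta)$ is harmonic and nonnegative near $\eta=0$ and vanishes at $\eta=0$, so it vanishes in a neighborhood. Hence $V_1(0,\eta)=0$, and $\mu_1$ is constant. ∎

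The passage from complex lines to a neighborhood of the origin is in the spirit of Forelli's theorem [16, §4.4].

**Lemma 3.** *Under the hypotheses of Lemma 2, $K=J\times K'$ for an interval $J$.*

*Proof.* Let $\Omega$ be the interior of $K$, and let $\Omega'$ be its projection to the $t$ variables. The set $\Omega'$ is open and dense in $K'$.

Call $t\in\Omega'$ *regular* if the line $\mathbb R\times\{t\}$ meets $\partial K$ in a finite set. Almost every $t\in\Omega'$ is regular. For regular $t$, the section $K_t$ consists of finitely many points and $r(t)\ge1$ disjoint nondegenerate intervals. Denote the endpoints of these intervals by $\alpha_1(t)<\dots<\alpha_{2r(t)}(t)$.

*Step 1: the endpoints are algebraic in $t$.* Expand at infinity:
$$
\Big(\int\frac{d\omega_{K_t}(x)}{z-x}\Big)^2=\sum_{j\ge0}b_j(t)\,z^{-j-1}.
$$
By Lemma 2, each $b_j$ is a polynomial. For regular $t$, (P3) and (P4) show that the left-hand side is a rational function of $z$ whose reduced denominator is $\prod_i(z-\alpha_i(t))$.

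By Kronecker's theorem [17, Chapter XV, §10], the Hankel matrix $(b_{i+j}(t))_{i,j\ge0}$ then has rank $2r(t)$. Moreover, its leading block of that order is nonsingular, and the coefficients of the denominator solve the linear system with that block as matrix and right-hand side $(-b_{2r(t)+j}(t))_{0\le j<2r(t)}$.

Choose $r$ such that the set of regular $t$ with $r(t)=r$ is not a null set. Every Hankel minor of order $2r+1$ is a polynomial that vanishes on this set, so it vanishes identically. The leading minor $\Delta(t)$ of order $2r$ is a nonzero polynomial. Call $t$ *good* if it is regular and $\Delta(t)\ne0$. Almost every $t\in\Omega'$ is good, and $r(t)=r$ for every good $t$.

Cramer's rule now defines a polynomial $Y(z,t)$, monic of degree $2r$ in $z$, whose coefficients are polynomials in $t$ divided by $\Delta(t)$. For good $t$ its zeros are the $\alpha_i(t)$. Good points are dense in $\Omega'$ and $\partial K$ is closed. Hence, for every $t\in\Omega'$ with $\Delta(t)\neq0$, all zeros $\alpha$ of $Y(\cdot,t)$ are real and satisfy $(\alpha,t)\in\partial K$. In particular, the coefficients of $Y$ are bounded on this set.

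*Step 2: $r=1$.* Suppose that $r\ge2$, and fix a good $t_0$. The first two intervals of $K_{t_0}$ contain points $z_0<\alpha_2(t_0)<z_1$ with $(z_0,t_0),(z_1,t_0)\in\Omega$. Join these two points by a polygonal path $(z(s),t(s))$, $0\le s\le1$, in $\Omega$. After a small displacement of the inner vertices, $\Delta(t(s))\neq0$ at every vertex.

On each edge, $\Delta(t(s))$ has finitely many zeros. The coefficients of $Y(\cdot,t(s))$ are bounded rational functions of the single variable $s$ there, so they extend continuously across these zeros. Hence the second smallest zero of $Y(\cdot,t(s))$, counted with multiplicity, is a continuous function $\alpha(s)$ on $[0,1]$, and $(\alpha(s),t(s))\in\partial K$ for all $s$.

Now $z(0)<\alpha(0)$ and $z(1)>\alpha(1)$. The path must therefore meet $\partial K$, which is a contradiction.

*Step 3: the interval does not move.* For good $t$, the section $K_t$ is one interval together with finitely many points. By (P3), the interval has length $4\tau(K)$ and midpoint $\mu_1$. It is thus a fixed interval $J$.

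For good $t$ we have $J\times\{t\}\subset K$, and the section of $\Omega$ at $t$, being open, lies in $J$. Since good points are dense and $\Omega$ is open, it follows that $\Omega\subset J\times K'\subset K$. Taking closures completes the proof. ∎

### 3.2 Domains other than boxes

**Theorem 4.** *Let $K\subset\mathbb R^d$, $d\ge2$, be a tame domain that is not a box. There are constants $c>0$ and $\gamma>1$, depending only on $K$, such that*
$$
\kappa\,\Gamma\ge c\,\gamma^n
$$
*for every $n\ge1$ and every admissible $R$. In particular, the Arnoldi process on any norming set of $M$ nodes, with or without derivative data, satisfies*
$$
\Gamma\ge\frac{c\,\gamma^n}{2\sqrt M}. \tag{9}
$$

*Proof.* Let $k\in\{1,\dots,d\}$ be the largest index such that
$$
K=J_1\times\dots\times J_{k-1}\times L
$$
for some intervals $J_i$ and some $L\subset\mathbb R^{d-k+1}$. For $k=1$ this means $L=K$. The interior of $L$ is connected and dense in $L$. Since $J_1\times\dots\times J_{k-1}\times\partial L\subset\partial K$, Fubini's theorem shows that $L$ is tame. If $k=d$, then $L$ would be an interval and $K$ a box. Thus $k<d$.

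Use the coordinates $z=y_k$ and $t=(y_{k+1},\dots,y_d)$ on $L$. By the maximality of $k$, Lemma 3 and (7), there are a point $t_0$ with $L_{t_0}\neq\emptyset$ and a number $\sigma$ such that
$$
\operatorname{cap}L_{t_0}<\sigma<\tau:=\tau(L).
$$

*Step 1: a small polynomial.* By (P1), there is a real monic polynomial $h$, of some degree $r\ge1$, with $\|h\|_{L_{t_0}}<\sigma^r$. By compactness, $|h(z)|\le\sigma^r$ at all points $(z,t)\in L$ with $t$ close enough to $t_0$. Let $D=\operatorname{diam}K$. For a sufficiently large integer $b$, the polynomial
$$
H(z,t)=h(z)\big(1-|t-t_0|^2/D^2\big)^b
$$
therefore satisfies $\|H\|_L\le\sigma^r$. Its degree is $\nu=r+2b$.

Choose $x\in K$ with $(x_{k+1},\dots,x_d)=t_0$. Put
$$
\ell=\Big\lfloor\frac{n-1}\nu\Big\rfloor,\qquad m=r\ell,\qquad p(y)=(y_k-x_k)\,H(y_k,\dots,y_d)^\ell .
$$
Then $p\in\mathcal P_n$, $p(x)=0$ and $\|p\|_K\le D\sigma^m$.

*Step 2: its quotient $q_k$ is large.* Substitute $t=t_0$ in (4). The terms with $u_j>k$ vanish, and we obtain
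$$
(y_k-x_k)\,h(y_k)^\ell=\sum_{j:\,u_j\le k}g_j(x)\,(y_{u_j}-x_{u_j})\,\xi_{s_j}(y_1,\dots,y_k,t_0).
$$
For $u_j\le k$, the monomial $\varphi_j$ involves only the first $k$ variables. By (O1), the polynomial multiplying $g_j(x)$ still has leading monomial $\varphi_j$, with its original coefficient. These leading monomials are distinct, and the left-hand side has leading term $y_k^{m+1}$.

It follows that $g_j(x)=0$ whenever $u_j\le k$ and $\varphi_j\succ y_k^{m+1}$. It also follows that $g_j(x)\xi_{s_j}(y)$ has leading term $y_k^m$ when $\varphi_j=y_k^{m+1}$. Consequently,
$$
q_k(x,y)=y_k^m+(\text{a combination of monomials preceding }y_k^m).
$$

Now set $y_i=x_i$ for $i<k$. By (O2), the result is a polynomial in $(z,t)$ of the form $z^m+(\text{terms of total degree}<m)$. By (6), its norm on $L$ is at least $\tau^m$. Since $\{(x_1,\dots,x_{k-1})\}\times L\subset K$, inequality (5) gives
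$$
\tau^m\le\kappa\,\Gamma\,D\,\sigma^m .
$$
Finally, $m\ge rn/\nu-r$. The first assertion thus holds with $\gamma=(\tau/\sigma)^{r/\nu}$ and $c=(\sigma/\tau)^r/D$. The second follows from (3). ∎

The same growth occurs while the basis is being constructed, even if the orthogonalization is exact.

**Corollary 5.** *Let $K$ be as in Theorem 4, and suppose that $A$ remains norming when any one node is deleted. There are a polynomial $p\in\mathcal P_n$ with $\|p\|_K\le1$, a node $a$ and a step $j$ with the following property. Run the Arnoldi process exactly, except that $\delta$ is added to the function-value entry at $a$ of the $j$th candidate. Then the computed columns are orthonormal, but every combination of them differs from $p$ at some node by at least*
$$
\Big(\frac{c\,\gamma^n}{12\sqrt{MN}}-o(1)\Big)|\delta|\qquad(\delta\to0).
$$

*Proof.* By (9), Lemma 1(b) and the norming property, we can choose $p$, $j\ge2$ and $a$ with $|g_j(a)|\ge c\gamma^n/(4\sqrt{MN})$.

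For small $\delta$, the perturbed process gives an admissible matrix $R^\delta$ that depends continuously on $\delta$. Let $Q^\delta$ consist of the function-value rows of the computed columns. Let $\mathbf c^\delta$ and $g^\delta$ belong to $p$ and to the basis defined by $R^\delta$. Applying Lemma 1(a) at each node gives
$$
Q^\delta\mathbf c^\delta=p|_A+\delta\,g_j^\delta(a)\,e_a ,
$$
where $e_a$ is the unit vector of the node $a$. In the maximum norm, therefore,
$$
\operatorname{dist}(p|_A,\operatorname{ran}Q^\delta)=|\delta|\,|g_j^\delta(a)|\,\operatorname{dist}(e_a,\operatorname{ran}Q^\delta).
$$
Since $Q^0$ has full column rank, the last distance tends to $\operatorname{dist}(e_a,\mathcal P_n|_A)$. If $f\in\mathcal P_n$ is within $\varepsilon$ of $e_a$ on $A$, then $1-\varepsilon\le f(a)\le2\varepsilon$, because $A\setminus\{a\}$ is norming. The limit is thus at least $1/3$. ∎

### 3.3 Boxes

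**Theorem 6.** *Let $K$ be a box, and let $A=A_1\times\dots\times A_d\subset K$ be a tensor grid for which (1) is an inner product on $\mathcal P_n$. Then the Arnoldi process satisfies*
$$
\Gamma\le\sqrt d\,B_Kn^2\,(1+\theta B_Kn^2).
$$

*Proof.* Suppose that $\varphi_s$ involves only the first $k$ variables. Average $\xi_s$ over $A_{k+1}\times\dots\times A_d$ in the remaining variables. This preserves the leading term by (O1), and it does not increase the norm (1). Since $\xi_s$ is the unique polynomial of least norm with its leading term, it equals this average. Hence $\xi_s$ depends only on the first $k$ variables, and so does $q_k(x,\cdot)$.

Set $y_i=x_i$ in (4), first for $i>k$ and then for $i\ge k$, and subtract. This gives
$$
q_k(x,y)=\frac{p(y_1,\dots,y_k,x_{k+1},\dots,x_d)-p(y_1,\dots,y_{k-1},x_k,\dots,x_d)}{y_k-x_k}.
$$
For $x,y\in K$, both arguments of $p$ lie in the box. Therefore $\|q_k(x,\cdot)\|_K\le B_Kn^2\|p\|_K$. A second use of the Markov inequality yields $\|q_k(x,\cdot)\|\le B_Kn^2(1+\theta B_Kn^2)\|p\|_K$. By orthonormality, $\sum_{j\ge2}g_j(x)^2=\sum_k\|q_k(x,\cdot)\|^2$, and the bound follows. ∎

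### 3.4 Relative errors and explicit rates

Theorem 4 concerns absolute errors, as is usual in a normwise analysis. Floating-point errors are relative, and they can be smaller where the basis polynomials are small. By Lemma 1(a), one relative error $\varepsilon$ in the product $x_{u_j}\xi_{s_j}(x)$ changes the result by exactly $\varepsilon\,g_j(x)\,x_{u_j}\xi_{s_j}(x)$. Under a geometric condition we can bound these quantities directly, with no assumption on the nodes. We write $T_n$ for the Chebyshev polynomial of the first kind.

**Theorem 7.** *Let $K\subset\mathbb R^d$ be compact, let $k<d$, and suppose that $K$ contains a possibly degenerate ellipse*
$$
E=\{a+v\cos s+\alpha e_k\cos(s+\phi):s\in\mathbb R\},\qquad v\in\operatorname{span}(e_{k+1},\dots,e_d).
$$
*Let $\lambda$ be a real affine function with $\|\lambda\|_K\le1$, let $\lambda_0$ be its linear part, and suppose that $\gamma_0:=\lambda_0(v+\alpha e_k)>1$. Then $p=T_n(\lambda)$ satisfies $\|p\|_K\le1$, and for every admissible $R$,*
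$$
\max_{x\in E}\sum_{j:\,u_j=k}\big|g_j(x)\,x_k\,\xi_{s_j}(x)\big|\ \ge\ \frac{\gamma_0^{\,n}-1}{4}.
$$

*Proof.* Put $b=v+\alpha e^{i\phi}e_k$, $b'=v+\alpha e_k$ and $\omega=e^{-i\phi}$. The ellipse is parametrized by $a+\operatorname{Re}(be^{is})$. Since $|\lambda|\le1$ on it, $|\lambda_0(b)|\le1$.

Let $m_j=\deg\xi_{s_j}$. Denote by $\xi^*_{s_j}$ and $g^*_j$ the homogeneous parts of $\xi_{s_j}$ and $g_j$ of degrees $m_j$ and $n-1-m_j$. Take the terms of total degree $n$ in $(x,y)$ in (4), using Lemma 1(b), and evaluate them at $x=b$, $y=b'$. These vectors differ only in coordinate $k$, where $b'_k=\omega b_k$. Hence
$$
2^{n-1}\big(\gamma_0^{\,n}-\lambda_0(b)^n\big)=(\omega-1)\sum_{j:\,u_j=k}g_j^*(b)\,b_k\,\xi^*_{s_j}(b'). \tag{10}
$$

For $u_j=k$ we have $\varphi_{s_j}\preceq x_k^{m_j}$. By (O2), $\xi_{s_j}^*$ is a multiple of $x_k^{m_j}$ on the subspace $x_1=\dots=x_{k-1}=0$, which contains $b$ and $b'$. Thus $\xi^*_{s_j}(b')=\omega^{m_j}\xi^*_{s_j}(b)$. The sum in (10) is therefore $F^*(b)$, where $F^*$ is the homogeneous part of degree $n$ of
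$$
F(x)=\sum_{j:\,u_j=k}\omega^{m_j}g_j(x)\,x_k\,\xi_{s_j}(x).
$$

The polynomial $F$ has degree at most $n$, so the $n$th Fourier coefficient of $F(a+\operatorname{Re}(be^{is}))$ is $2^{-n}F^*(b)$. It follows that $|F^*(b)|\le2^n\|F\|_E$. Now (10) gives $2^{n-1}(\gamma_0^{\,n}-1)\le2^{n+1}\|F\|_E$, and the triangle inequality completes the proof. ∎

Bounding the growth of a recurrence from below by an extreme Fourier coefficient is the idea behind Herman's estimate for Lyapunov exponents [18].

**Remark 1.** The lower bounds for admissible $R$ in Theorems 4 and 7 do not use orthogonality. They therefore also apply to weighted fits, to higher derivatives, and to every inner product of the $G$-Arnoldi process in [7]. They do use the parent rule of Section 2.1, and we make no claim about variants that choose parents by pivoting. Nor do we claim that the hypothesis of Theorem 7 holds on every domain covered by Theorem 4.

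## 4 A second recurrence for the same basis

Let $\xi_1,\dots,\xi_N$ be the orthonormal Arnoldi basis, and put $k_j=\deg\xi_j$. The polynomials $\partial_i\xi_j$ have degree less than $k_j$. By Euler's identity for homogeneous polynomials, so does $k_j\xi_j-x\cdot\nabla\xi_j$. We can therefore expand
$$
\partial_i\xi_j=\sum_{l:\,k_l<k_j}D^i_{lj}\,\xi_l,\qquad k_j\xi_j-x\cdot\nabla\xi_j=\sum_{l:\,k_l<k_j}D^0_{lj}\,\xi_l .
$$
This gives the recurrence
$$
\xi_1=1,\qquad k_j\,\xi_j(x)=\sum_{l:\,k_l<k_j}\Big(D^0_{lj}+\sum_{i=1}^dx_iD^i_{lj}\Big)\xi_l(x),\quad 2\le j\le N. \tag{11}
$$
For fixed $d$ it costs $\mathcal O(N^2)$ operations per point, as (2) does. On a convex body its coefficients are $\mathcal O(\kappa n^4)$ by the Markov inequality.

Write (11) as $\xi(x)^\top S^{\rm E}(x)=e_1^\top$, where $S^{\rm E}(x)$ is upper triangular with diagonal $1,k_2,\dots,k_N$. Define $g$ and $\Gamma^{\rm E}$ as in Section 2.2, with $S^{\rm E}$ in place of $S$. Lemma 1(a) then holds for (11) with the same proof.

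**Theorem 8.** *Let $K$ be a convex body, and let $A\subset K$ be any node set for which (1) is an inner product on $\mathcal P_n$. Then*
$$
\Gamma^{\rm E}\le2+4\log n+\theta B_Kn^2 .
$$

*Proof.* Fix $x\in K$ and $p\in\mathcal P_n$ with $\|p\|_K\le1$. For $j\ge2$, the $j$th entry of $\xi(y)^\top S^{\rm E}(x)$ is $(y-x)\cdot\nabla\xi_j(y)$. The polynomial $G=\sum_{j\ge2}g_j(x)\xi_j$ therefore satisfies
$$
p(y)-p(x)=(y-x)\cdot\nabla G(y).
$$
Integrating along the segment from $x$ to $y$ gives
$$
G(y)-G(x)=\int_0^1\frac{p(x+s(y-x))-p(x)}{s}\,ds .
$$
For $y\in K$ the segment lies in $K$. By the univariate Markov inequality, the integrand is at most $\min(2n^2,2/s)$ in modulus. Hence $\|G-G(x)\|_K\le2+4\log n$. Differentiating under the integral sign gives $\|\nabla G\|_K\le B_Kn^2$.

Since $G$ is orthogonal to the constants,
$$
\Big(\sum_{j\ge2}g_j(x)^2\Big)^{1/2}=\|G\|\le\|G-G(x)\|\le2+4\log n+\theta B_Kn^2 .\qquad∎
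$$

The decomposition selected by (11) is the classical one by radial integration, which Leibenzon used for Gleason's problem [16, §6.6]. Theorem 8 concerns evaluation with given coefficients. We do not analyze their computation here.

## 5 The error propagation to the manifold

Let $\mathcal M$ be a Riemannian manifold with base point $o$, and let $f:K\to\mathcal M$ be continuously differentiable. The tangent-space method of [1] fits each component of $\mathbf w=\operatorname{Log}_of$ by least squares. It obtains a polynomial $\widehat{\mathbf w}$ and returns $\operatorname{Exp}_o\widehat{\mathbf w}(x)$. We take components in an orthonormal basis of $T_o\mathcal M$.

For a very smooth target, the decay of its coefficients can hide the growth of $\Gamma$. The next result shows that a small perturbation of the data removes this protection, however smooth the target is.

**Theorem 9.** *Let $K$ be a convex body that is not a box, let $A$ be norming, and let $c,\gamma$ be as in Theorem 4. Let $\rho>0$ be smaller than the injectivity radius at $o$, and assume that $|\mathbf w|,|\widehat{\mathbf w}|\le\rho/2$ on $K$. Suppose that $0<\delta\le\rho/2$ and*
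$$
c\,\gamma^n\delta^2\ge2\rho\sqrt{MN}\,(1+B_Kn^2). \tag{12}
$$
*Then there are a point $x\in K$, a change of at most $\delta$ in each entry of the tangent data, and a single error of at most $\delta$ in the evaluation of (2) at $x$, such that the returned point has distance at least $\rho/2$ from $f(x)$.*

*Proof.* By (9), choose $p$ with $\|p\|_K\le1$, a point $x\in K$ and $j\ge2$ such that $|g_j(x)|\ge c\gamma^n/(2\sqrt{MN})$. Put $\varepsilon=\delta/(1+B_Kn^2)$, and add the data of $\pm\varepsilon p$ to the first component. Each entry changes by at most $\delta$, and the fit of that component changes by $\pm\varepsilon p$. By linearity and (12), for one choice of sign the new first component has $|g_j(x)|\ge\rho/\delta$.

Let the error in step $j$ range over $[-\delta,\delta]$. By Lemma 1(a), the computed tangent vector runs through a segment of half-length at least $\rho$. The midpoint has norm at most $\rho/2+\varepsilon\le\rho$, and one endpoint has norm at least $\rho$. The segment thus contains a vector of norm exactly $\rho$. Its image under $\operatorname{Exp}_o$ has distance $\rho$ from $o$, while $f(x)$ has distance at most $\rho/2$ from $o$. ∎

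For the sampling sequences with $M\asymp n^{2d}$ considered in [1], and for small $\delta$, condition (12) holds once $n$ exceeds a constant multiple of $\log(1/\delta)$.

## 6 Examples

The numbers in this section come from proved lower bounds. We report no floating-point experiments.

### 6.1 Balls, simplices and polygons

Theorem 7 applies with $k=1$ to the following domains.

| Domain $K$ | Ellipse $E$ | $\lambda$ | $\gamma_0$ |
|---|---|---|---|
| Unit ball, or a shell of outer radius $1$ | unit circle in the $(x_1,x_2)$-plane | $(x_1+x_2)/\sqrt2$ | $\sqrt2$ |
| Simplex $x_i\ge0$, $\sum_i x_i\le1$ | edge from $e_1$ to $e_2$ | $2(x_1+x_2)-1$ | $2$ |
| Square with vertices $\pm e_1,\pm e_2$ | inscribed circle | $x_1+x_2$ | $\sqrt2$ |
| $[0,2]^2\setminus(1,2]^2$ | segment from $(2,0)$ to $(0,2)$ | $\frac23(x_1+x_2)-1$ | $4/3$ |

The circles have $\phi=\pi/2$ and the segments have $\phi=\pi$.

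Exactly $n$ steps have $u_j=1$. Hence one relative error $\varepsilon$, in a suitable multiplication, changes a value of $p$ by at least $|\varepsilon|(\gamma_0^{\,n}-1)/(4n)$. On the triangle, with $\varepsilon=2^{-53}$, this exceeds $1$ for $n\ge61$, whatever the nodes. The third row, together with Theorem 6, shows that rotating a square and its grid through $45^\circ$ turns polynomial amplification into exponential amplification.

### 6.2 The disc with area measure

For a particular inner product the rate can be larger. Let $K$ be the unit disc, and replace (1) by the normalized area integral, which is the limit of function-value sampling on fine uniform grids. The basis polynomial with leading monomial $x_1^m$ is then $U_m(x_1)$, the Chebyshev polynomial of the second kind [19].

Apply (4) to $p(y)=T_n((y_1+y_2)/\sqrt2)$ at $x=(0,1)$ and $y=(1,1)$. Since $U_m(1)=m+1$,
$$
T_n(\sqrt2)-1\le q_1(x,y)\le\Gamma\Big(\sum_{m<n}(m+1)^2\Big)^{1/2}\le\Gamma\,n^{3/2}.
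$$
Thus $\Gamma$ grows at least like $(1+\sqrt2)^n n^{-3/2}$, and it exceeds $10^{16}$ at $n=50$. The proof of Theorem 8 applies unchanged to this inner product. At the same degree it gives $\Gamma^{\rm E}<18$.

### 6.3 The block three-term recurrence on the disc

One might hope to avoid the instability by using all $d$ coordinate multiplications at each degree. The evaluation formula of Liu and Narayan [9, equation (9)] does this: it solves the stacked three-term relations by least squares. It also amplifies errors exponentially on the disc with area measure.

Put $z=x_1+ix_2$, and let $Z_{a,b}$ be the disc polynomials, normalized by $Z_{a,b}(1)=1$ [20]. They are orthogonal, and their norms depend only on the degree $k=a+b$. They satisfy
$$
kzZ_{a-1,b}=aZ_{a,b}+bZ_{a-1,b-1},\qquad k\bar zZ_{a,b-1}=bZ_{a,b}+aZ_{a-1,b-1},
$$
where terms with a negative index are zero. The least-squares formula is unaffected by unitary changes of basis within a degree, and by passing from $(x_1,x_2)$ to $(z,\bar z)$. It therefore reads
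$$
(a^2+b^2)Z_{a,b}=k\big(azZ_{a-1,b}+b\bar zZ_{a,b-1}\big)-2abZ_{a-1,b-1}.
$$

Fix $b\ge1$, and add an error $\delta$ to $Z_{b,b}$ at $z=1$. The entries with second index less than $b$ are unaffected. In passing from $Z_{a-1,b}$ to $Z_{a,b}$, the error is thus multiplied by $a(a+b)/(a^2+b^2)$. This factor is at least $1$ for $a\ge b$, and at least $6/5$ for $2b\le a\le3b$. At degree $n=4b$, the error in $Z_{3b,b}$ is at least $(6/5)^{n/4}|\delta|$.

## 7 Conclusion

We have classified the tame domains on which the standard multivariate Arnoldi recurrence can be stable with respect to absolute errors. For norming sets of polynomial size, subexponential amplification is possible exactly on axis-parallel boxes. Elsewhere, no choice of weights, derivative data or reorthogonalization keeps both the basis and the amplification subexponential. On balls and standard simplices, a single relative rounding error already shows exponential growth.

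On convex bodies the recurrence (11) evaluates the same basis with at most polynomial amplification. It remains open whether pivoting can stabilize the Arnoldi process, and which domains admit a stable recurrence that uses only the two preceding degrees.
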